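# The Complexity of Poker with Card Removal and a Single Raise

Claude

*Autonomous unpublished manuscript*

We determine the complexity of solving poker games whose payoff matrix is given in Kronecker-factored form. The betting is fixed, with one bet and at most one raise. A hand consists of a holding, which may block some of the opponent's holdings, and a uniformly distributed kicker, which breaks ties. We show that a game with $d$ holdings has a rational value and an exact equilibrium with $2^{O(d)}$ intervals of kickers, and that $2^{\Omega(d)}$ intervals can be necessary. Comparing the value with a given number is EXPTIME-complete, and approximating it to a given number of digits is PSPACE-complete. Without the raise, the value can be computed in polynomial time. Our construction also yields EXPTIME-hardness for separated continuous linear programs.

**1. Introduction.** In sequence form, the last betting round of a two-person poker game is the saddle-point problem

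$$\min_{\mathbf x\in\mathcal X}\max_{\mathbf y\in\mathcal Y}\langle\mathbf y,A\mathbf x\rangle,\qquad A=F\otimes B+S\otimes W. \tag{1}$$

Here $\mathcal X$ and $\mathcal Y$ are treeplexes, and $F$ and $S$ record the payoffs of folds and showdowns. The matrix $B$ gives the probability of each pair of hands, and $W$ is $B$ with each entry multiplied by $1$, $0$, or $-1$ according to who wins. Hoda et al. [11, §6.5] introduced this factorization to save memory. On their largest instance it replaced more than 80,000 GB by 44 GB. Farina and Sandholm [4] later used it to sparsify the associated linear program.

These methods, like the lossless abstraction algorithm of Gilpin and Sandholm [9], take time at least linear in the number of hands. Yet $B$ and $W$ are themselves redundant. The matrix $W$ is determined by $B$ and an ordering of the hands. The matrix $B$ has rank one, except that a pair of hands sharing a card gets probability zero. This effect is called *card removal*, and one hand is said to *block* the other. We ask whether (1) can be solved in time polynomial in the number of blocking patterns, however many hand strengths occur within each pattern.

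The classical models suggest that it can. They have a continuum of hands and no card removal, and their known equilibria are described by a few thresholds (von Neumann and Morgenstern [19]; Chen and Ankenman [2]; Ferguson et al. [7]). Ganzfried and Sandholm [8] compute such thresholds once their qualitative arrangement is supplied. We know of no previous work on how many thresholds card removal can require, or on how hard they are to find.

We answer the question for a betting round with one bet and one raise. Exponentially many thresholds always suffice, for this and for any other finite betting structure (Theorem 3.2). They can also be necessary. Moreover, comparing the value with a given number is EXPTIME-complete (Theorem 4.1), so no polynomial-time algorithm exists, whatever representation of strategies it uses. High-precision approximation is PSPACE-complete. The raise is essential, because the game without it is solvable in polynomial time (Proposition 3.5).

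Earlier EXPTIME-hardness results for zero-sum games with private information let a circuit or a Turing machine compute the payoffs (Feigenbaum et al. [6]; Feige and Kilian [5]). Here the rules are fixed, and the input is only a bipartite graph whose vertices carry weights and ranks. The closest work on the positive side concerns separated continuous linear programs, which have piecewise constant optimal controls (Pullan [16]; Weiss [20]). For those programs we know of no earlier lower bound beyond NP-hardness. Corollary 5.6 gives EXPTIME-hardness.

Section 2 defines the games, and §3 proves the upper bounds. Section 4 states the lower bounds and reduces them to the simulation of a Markov decision process. Section 5 carries out that simulation. Section 6 discusses limitations and open problems.

**2. Showdown games.** We use only two properties of a treeplex: it has the form $\{\mathbf x\ge0:E\mathbf x=\mathbf e\}$, and its vertices are $0/1$ vectors. Products of simplexes are examples. All numerical input is rational and written in binary, and $a^+:=\max\{a,0\}$.

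DEFINITION 2.1. A *showdown game* consists of treeplexes $Q\subseteq[0,1]^m$ and $\tilde Q\subseteq[0,1]^n$ and two $n\times m$ matrices $F,S$. The minimizer chooses a measurable map $\mathbf x:[0,1]\to Q$, the maximizer chooses a measurable map $\mathbf y:[0,1]\to\tilde Q$, and the payoff is

$$\int_0^1\!\!\int_0^1\big\langle\mathbf y(h),\,(F+\operatorname{sgn}(h-t)S)\,\mathbf x(t)\big\rangle\,dt\,dh. \tag{2}$$

We call $t$ and $h$ the *kickers*. In the *$k$-kicker version*, strategies must be constant on each of $k$ equal cells of $[0,1]$.

The $k$-kicker version is problem (1) with $\mathcal X=Q^k$, $\mathcal Y=\tilde Q^k$, $B_{ab}=1/k^2$, and $W_{ab}=\operatorname{sgn}(a-b)/k^2$. In both versions the strategy sets are convex and weakly compact in $L^2$, and the payoff is a bounded bilinear form. Equilibria therefore exist by the minimax theorem. We write $\mathrm{val}$ and $\mathrm{val}_k$ for the two values.

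DEFINITION 2.2. An instance of *one-raise poker* consists of finite sets $I$ and $J$ of *holdings*, positive weights $p_i$ $(i\in I)$ and $q_j$ $(j\in J)$, an integer rank for each holding, and a nonempty set of *compatible* pairs in $I\times J$. It is played as follows.

(i) A compatible pair $(i,j)$ is dealt with probability proportional to $p_iq_j$. Kickers $t,h$ are drawn independently and uniformly from $[0,1]$. The *opener* sees $(i,t)$ and the *responder* sees $(j,h)$.

(ii) Each player antes one chip. The opener checks, which leads to a showdown, or bets one chip. After a bet, the responder folds, calls, or raises by one chip. After a raise, the opener folds or calls.

(iii) At a showdown the higher rank wins. Between equal ranks the higher kicker wins.

The distribution of holdings in (i) is the usual model of card removal (Farina and Sandholm [4, §3]). Every compatibility graph arises from a deck: create one card for each incompatible pair and put it in both holdings.

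Each player has three plans. Table 1 gives the payoffs, with $\sigma=1$ if the responder has the better hand and $\sigma=-1$ if the opener does. Since $\sigma$ is a constant for unequal ranks and equals $\operatorname{sgn}(h-t)$ for equal ranks, one-raise poker is a showdown game with $Q=\Delta_3^{I}$ and $\tilde Q=\Delta_3^{J}$. The opener is the minimizer. We put $d:=|I|+|J|$.

TABLE 1. Payoff to the responder.

| | check | bet-fold | bet-call |
|---|---|---|---|
| fold | $\sigma$ | $-1$ | $-1$ |
| call | $\sigma$ | $2\sigma$ | $2\sigma$ |
| raise | $\sigma$ | $2$ | $3\sigma$ |

**3. Upper bounds.** This section shows that the kickers of any showdown game can be grouped into finitely many intervals without loss. The number of intervals is controlled by $S$ alone.

DEFINITION 3.1. A number $\lambda$ is *critical* if there are faces $P$ of $Q$ and $\tilde P$ of $\tilde Q$, and points $\mathbf x\in P$ and $\mathbf y\in\tilde P$, such that

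$$\langle\mathbf y,S\mathbf x'\rangle=\lambda=\langle\mathbf y',S\mathbf x\rangle\qquad\text{for all }\mathbf x'\in P,\ \mathbf y'\in\tilde P.$$

If $(\mathbf x,\mathbf y,\lambda)$ and $(\mathbf x',\mathbf y',\lambda')$ both satisfy this condition for the same faces, then $\lambda=\langle\mathbf y,S\mathbf x'\rangle=\lambda'$. A face is determined by the coordinates that vanish on it. Hence there are at most $2^{m+n}$ critical numbers, and at most $7^d$ in one-raise poker.

THEOREM 3.2. *Let $\lambda_1<\dots<\lambda_L$ be the critical numbers of a showdown game.*

(i) *There are an equilibrium and a partition of $[0,1]$ into at most $L$ intervals such that both strategies are constant on each interval.*

(ii) *The value is rational. It can be computed, together with an equilibrium, in time $2^{O(m+n)}$ times a polynomial in the input length.*

To prove the theorem, we study the value of a hand as a function of its kicker. Put $X(h):=\int_0^h\mathbf x$ and $Y(t):=\int_0^t\mathbf y$. The maximizer's gain from plan $\mathbf y'$ with kicker $h$, and the minimizer's gain from plan $\mathbf x'$ with kicker $t$, are

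$$U(h,\mathbf y')=\langle\mathbf y',(F-S)X(1)+2SX(h)\rangle,\qquad \tilde U(t,\mathbf x')=\langle-(F+S)^{\mathrm T}Y(1)+2S^{\mathrm T}Y(t),\mathbf x'\rangle .$$

Let $V_{\mathbf x}(h):=\max_{\tilde Q}U(h,\cdot)$ and $\tilde V_{\mathbf y}(t):=\max_Q\tilde U(t,\cdot)$. These functions are Lipschitz, and a best response to $\mathbf x$ earns $\int_0^1V_{\mathbf x}$.

The next lemma is akin to the improvement principle for fictitious play (Monderer and Sela [13]) and to the monotonicity of objective rates in continuous linear programs (Weiss [20]). Our proof needs no nondegeneracy assumption.

LEMMA 3.3. *If $(\mathbf x,\mathbf y)$ is an equilibrium, then $V:=V_{\mathbf x}$ and $\tilde V:=\tilde V_{\mathbf y}$ differ by a constant. They are convex and piecewise linear, with slopes in $\{2\lambda_1,\dots,2\lambda_L\}$.*

PROOF. For almost every $t$, the functions $V,\tilde V$ are differentiable at $t$, we have $X'(t)=\mathbf x(t)$ and $Y'(t)=\mathbf y(t)$, and the points $\mathbf x(t),\mathbf y(t)$ lie in the faces $P,\tilde P$ of maximizers of $\tilde U(t,\cdot),U(t,\cdot)$. Fix such a $t$.

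For $\mathbf y'\in\tilde P$, the function $V-U(\cdot,\mathbf y')$ is nonnegative and vanishes at $t$. Thus $V'(t)=2\langle\mathbf y',S\mathbf x(t)\rangle$. Likewise $\tilde V'(t)=2\langle\mathbf y(t),S\mathbf x'\rangle$ for every $\mathbf x'\in P$. It follows that $V'(t)=\tilde V'(t)=2\langle\mathbf y(t),S\mathbf x(t)\rangle$, and that this is twice a critical number.

It remains to prove convexity. Let $a<b$. For almost all $h,t\in[a,b]$,

$$V(b)-V(h)\ \ge\ U(b,\mathbf y(h))-U(h,\mathbf y(h))=2\int_h^b\langle\mathbf y(h),S\mathbf x(t')\rangle\,dt',$$

$$\tilde V(t)-\tilde V(a)\ \le\ \tilde U(t,\mathbf x(t))-\tilde U(a,\mathbf x(t))=2\int_a^t\langle\mathbf y(h'),S\mathbf x(t)\rangle\,dh'.$$

Integrate the first line over $h$ and the second over $t$. The right-hand sides become equal. Since $V-\tilde V$ is constant, we obtain

$$\int_a^bV\le(b-a)\,\frac{V(a)+V(b)}2. \tag{3}$$

A continuous function that is not convex lies strictly above its chord in the interior of some interval. This would contradict (3). $\square$

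PROOF OF THEOREM 3.2. (i) Take any equilibrium. By Lemma 3.3 there are $0=\beta_0\le\dots\le\beta_L=1$ such that $V$ has slope $2\lambda_j$ on $[\beta_{j-1},\beta_j]$. Let $\bar{\mathbf x}$ be obtained by averaging $\mathbf x$ over each of these intervals. This does not change any $X(\beta_j)$.

On each interval, $V_{\bar{\mathbf x}}$ is a maximum of affine functions, and it agrees with the affine function $V$ at both ends. Hence $V_{\bar{\mathbf x}}\le V$, and $\bar{\mathbf x}$ is optimal. The same argument, with the same intervals, applies to $\mathbf y$.

(ii) Consider variables $c\in\mathbb R$, $0=\beta_0\le\dots\le\beta_L=1$, and $\mathbf w^0=\mathbf 0,\mathbf w^1,\dots,\mathbf w^L\in\mathbb R^m$, and the convex quadratic program

$$\begin{aligned}\min\quad&c+\lambda_1+\sum_{j=1}^{L-1}(\lambda_{j+1}-\lambda_j)(1-\beta_j)^2\\ \text{s.t.}\quad&\mathbf w^j-\mathbf w^{j-1}\in(\beta_j-\beta_{j-1})\,Q&&(1\le j\le L),\\ &\langle\mathbf y',(F-S)\mathbf w^L+2S\mathbf w^j\rangle\le c+2\sum_{i\le j}\lambda_i(\beta_i-\beta_{i-1})&&(0\le j\le L),\end{aligned}\tag{4}$$

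where $\mathbf y'$ ranges over the vertices of $\tilde Q$. All constraints are linear. The objective equals $\int_0^1\psi$, where $\psi(0)=c$ and $\psi$ has slope $2\lambda_j$ on $[\beta_{j-1},\beta_j]$.

A feasible point defines a step strategy with $X(\beta_j)=\mathbf w^j$, and $V_{\mathbf x}\le\psi$ as in part (i). Thus its objective value is at least $\mathrm{val}$. Part (i) supplies a feasible point with $\psi=V$. Therefore (4) yields the value and an optimal strategy. The maximizer's program is symmetric.

The critical numbers are found by solving one linear feasibility problem for each pair of faces. Program (4) has $2^{O(m+n)}$ variables and constraints. Finally, a rational optimal solution of a convex quadratic program can be computed in polynomial time (Kozlov et al. [12]). $\square$

Approximation requires much less space.

PROPOSITION 3.4. *Given a showdown game, $k$, and $\epsilon>0$, both $\mathrm{val}$ and $\mathrm{val}_k$ can be computed to within $\epsilon$ in polynomial space.*

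PROOF. Let $C:=\sum|F_{ji}|+3\sum|S_{ji}|$. Changing $X$ by at most $\delta$ in the supremum norm changes $V_{\mathbf x}$ by at most $C\delta$. Averaging over $k$ equal cells changes $X$ by at most $1/k$. Applying this to each player's optimal strategy gives

$$|\mathrm{val}-\mathrm{val}_k|\le C/k. \tag{5}$$

So it suffices to treat $\mathrm{val}_k$, which is the minimum of $\frac1k\sum_{i=1}^kV_{\mathbf x}((i-\frac12)/k)$ over the $k$-kicker strategies.

Every point of $Q$ is a convex combination of at most $m+1$ vertices. Rounding the coefficients to multiples of $1/N$, while preserving their sum, moves the point by at most $(m+1)/N$. Restricting plans to $Q\cap N^{-1}\mathbb Z^m$ therefore changes the minimum by at most $C(m+1)/N$.

A nondeterministic machine can test whether the restricted minimum is at most a given number. It guesses $X(1)$, guesses the $k$ plans one at a time while keeping only running sums, and checks its first guess at the end. Savitch's theorem and bisection complete the proof. $\square$

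We finish the section with the case in which the responder cannot raise.

PROPOSITION 3.5. *If the raise is removed from Definition 2.2, the value can be computed exactly in polynomial time.*

PROOF. Let $Y_j(t)$ be the integral over $[0,t]$ of the probability of calling with holding $j$, and put $\theta_j:=1-Y_j(1)$. Against a holding $j$ of equal rank, betting instead of checking gains $2-2t-3Y_j(1)+4Y_j(t)$. Against a holding of another rank, the gain is affine in $Y_j(1)$. The probability-weighted gain of hand $(i,t)$ is thus

$$A_i=\ell_i(t,\theta)+\sum_jc_{ij}Y_j(t),$$

with $\ell_i$ affine and $c_{ij}\ge0$. Now $Y_j(t)\ge(t-\theta_j)^+$, with equality when the responder calls exactly with the kickers above $\theta_j$. We may therefore substitute $Y_j(t)=(t-\theta_j)^+$. The value is then a known constant minus the minimum, over $\theta\in[0,1]^J$, of the convex function $\Phi(\theta):=\sum_i\int_0^1A_i^+\,dt$. This function can be evaluated in polynomial time.

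Fix the order of the $\theta_j$ and the weak sign of each $A_i$ at $t=0$, $t=1$, and each $t=\theta_j$. These conditions define a polytope on which $\Phi$ is quadratic, and both the polytope and the quadratic have polynomial encoding length. A quadratic function on a rational polytope has a rational minimizer of polynomial length (Vavasis [18]). Hence $\min\Phi$ is a rational number of polynomial length. The ellipsoid method approximates it to polynomially many digits, and continued fractions recover it exactly (Grötschel et al. [10]). $\square$

**4. Lower bounds.** We now show that one raise makes Theorem 3.2 and Proposition 3.4 tight.

THEOREM 4.1. *The following statements hold for one-raise poker.*

(i) *Deciding whether the value exceeds a given rational number is EXPTIME-complete.*

(ii) *Computing the value to within a given $\epsilon>0$ is possible in polynomial space and is PSPACE-hard.*

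(iii) *For every $n$ there is an instance with $O(n)$ holdings in which no optimal strategy of the opener is a step function with fewer than $2^n$ intervals.*

*Parts* (i) *and* (ii) *also hold for the $k$-kicker version, with $k$ given in binary.*

The proof embeds a Markov decision process (MDP) in the deal. An MDP has finitely many states $s$ and actions $a$, rewards $r(s,a)$, transition probabilities $P(s'\mid s,a)$, an initial state $s_0$, and a horizon $H$ written in binary. A *guarded* MDP has, in addition, a Boolean circuit that decides whether $a$ is available at $s$ when $i$ steps remain. Some action must always be available. The *value* is $v_H(s_0)$, where $v_0=0$ and

$$v_i(s)=\max_{a\text{ available at }(s,i)}\Big\{r(s,a)+\sum_{s'}P(s'\mid s,a)\,v_{i-1}(s')\Big\}. \tag{6}$$

We use the following known result.

THEOREM 4.2 (BALAJI ET AL. [1]). *Given an MDP with horizon in binary, a rational discount factor in $(0,1]$, and an action $a$, it is EXPTIME-complete to decide whether some policy that maximizes the expected total discounted reward over the horizon begins with $a$.*

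Our main construction is the next proposition, which is proved in §5.

PROPOSITION 4.3. *Given two guarded MDPs with the same horizon $H$ and with values $v$ and $v'$, one can construct in polynomial time an instance of one-raise poker and rationals $\alpha>0$ and $c$ such that*

$$\mathrm{val}=\mathrm{val}_{5H}=c+\alpha(v-v').$$

PROOF OF THEOREM 4.1(i) AND (ii). The upper bounds follow from Theorem 3.2 and Proposition 3.4. For the exact value of the $k$-kicker version, one solves the linear program of (1).

(i) Take an instance of the problem in Theorem 4.2. Remove the discount factor $\gamma$ by moving, at each step, to an absorbing state of reward zero with probability $1-\gamma$. Let $v$ be the value of the resulting MDP. Let $v'$ be the value when $a$ is the only action available at $(s_0,H)$. Then $\mathrm{val}>c$ exactly when no optimal policy begins with $a$. Since EXPTIME is closed under complement, hardness follows.

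(ii) As in Papadimitriou [15], we replace universal quantifiers by coin flips. Take a quantified Boolean formula with variables $\xi_1,\dots,\xi_\nu$, and put $H:=(\nu+1)2^\nu$. After $e$ steps, call the $\nu$ binary digits of $\lfloor e/(\nu+1)\rfloor$ the *current assignment*, with $\xi_1$ the most significant digit. The states are $s_0,\dots,s_\nu$, waiting states $w_1,\dots,w_\nu$, and an absorbing state. The transitions are as follows.

- From $s_{j-1}$ the process moves to $s_j$, meaning $\xi_j=0$, or to $w_j$, meaning $\xi_j=1$. The controller chooses if $\xi_j$ is existential. A fair coin chooses if it is universal.
- At $w_j$ the guards force the process to stay while digit $j$ of the current assignment is $0$, and to move to $s_j$ when it is $1$.
- From $s_\nu$ the process is absorbed. The guards allow reward $1$ if the current assignment satisfies the quantifier-free part of the formula, and reward $0$ otherwise.

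All other rewards are zero. By induction, on arrival at $s_j$ the current assignment consists of the $j$ chosen digits followed by zeros, and $e\bmod(\nu+1)\le j$. Thus $v=1$ if the formula is true, and $v\le1-2^{-\nu}$ if it is false. Apply Proposition 4.3 with a second MDP whose rewards are all zero, and take $\epsilon:=\alpha2^{-\nu}/3$. $\square$

**5. Simulating a Markov decision process.** The kicker will play the role of time. We first embed a general bilinear game in the deal (§5.1) and read it as a control problem (§5.2). We then build a clock with exponentially many ticks (§5.3) and use it to run the recursion (6) (§5.4).

**5.1. Box games.**

DEFINITION 5.1. In a *box game*, the minimizer chooses a measurable $\mathbf x:[0,1]\to[-1,1]^m$, the maximizer chooses a measurable $\mathbf y:[0,1]\to[-1,1]^n$, and the payoff is

$$G(\mathbf x,\mathbf y)=\iint_{t<h}\langle\mathbf y(h),D\mathbf x(t)\rangle\,dt\,dh+\int_0^1\langle\mathbf a(t),\mathbf x(t)\rangle\,dt+\int_0^1\langle\mathbf b(h),\mathbf y(h)\rangle\,dh+c. \tag{7}$$

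Here $\mathbf a$ and $\mathbf b$ are affine, and $|D_{ji}|\in\{0,q_jp_i\}$ for given positive numbers $p_i,q_j$.

Box games have equilibria for the same reason as showdown games. Playing two of them side by side adds their values. Exchanging the players, negating the payoff, and reversing $[0,1]$ gives a box game with matrix $-D^{\mathrm T}$ and the opposite value. Hence we can form sums and differences of values.

LEMMA 5.2. *From a box game with value $v$ one can construct in polynomial time an instance of one-raise poker with $O(m+n)$ holdings, and rationals $\alpha>0$ and $c'$, such that $\mathrm{val}=c'+\alpha v$. If the opener has an optimal step strategy with $N$ intervals, then so does the minimizer in the box game.*

PROOF. *Step 1: removing signs.* Write $D=D^+-D^-$ for the entrywise positive and negative parts. Consider the box game with variables $(\mathbf x,\bar{\mathbf x})$ and $(\mathbf y,\bar{\mathbf y})$, matrix

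$$\begin{bmatrix}D^+&D^-\\D^-&D^+\end{bmatrix},$$

affine terms $(\mathbf a,-\mathbf a)$ and $(\mathbf b,-\mathbf b)$, and constant $2c$. Its payoff is

$$2\,G\Big(\frac{\mathbf x-\bar{\mathbf x}}2,\frac{\mathbf y-\bar{\mathbf y}}2\Big)+\frac12\iint_{t<h}\big\langle(\mathbf y+\bar{\mathbf y})(h),(D^++D^-)(\mathbf x+\bar{\mathbf x})(t)\big\rangle\,dt\,dh .$$

Either player can make the last term vanish, by choosing $\bar{\mathbf x}=-\mathbf x$ or $\bar{\mathbf y}=-\mathbf y$. So the new value is $2v$, and $(\mathbf x-\bar{\mathbf x})/2$ is optimal for $G$ whenever $(\mathbf x,\bar{\mathbf x})$ is optimal. We may therefore assume $D_{ji}\in\{0,q_jp_i\}$.

*Step 2: holdings with forced plans.* Table 2 defines a gadget with four opener types and five responder types. Each type has a rank and a prescribed plan. The gadget contains 40 holdings of each type. Between an opener type and a responder type, the compatible pairs form a regular bipartite graph of the degree shown.

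TABLE 2. The gadget. The last row and column give, for each plan of one holding, the payoffs of Table 1 summed over its neighbors when they follow their prescribed plans.

| | $O_1$: rank 5, bet-call | $O_2$: rank 3, bet-call | $O_3$: rank 3, bet-fold | $O_4$: rank 2, bet-call | (fold, call, raise) |
|---|---|---|---|---|---|
| $R_1$: rank 4, fold | 40 | 0 | 13 | 0 | $(-53,-54,-94)$ |
| $R_2$: rank 4, raise | 0 | 0 | 16 | 1 | $(-17,34,35)$ |
| $R_3$: rank 3, call | 2 | 0 | 0 | 1 | $(-3,-2,-3)$ |
| $R_4$: rank 3, fold | 1 | 0 | 0 | 0 | $(-1,-2,-3)$ |
| $R_5$: rank 1, raise | 1 | 1 | 3 | 2 | $(-7,-14,-6)$ |
| (check, bet-fold, bet-call) | $(-44,-43,-48)$ | $(-1,2,-3)$ | $(26,25,26)$ | $(0,8,-1)$ | |

No compatible pair has equal ranks, so these totals do not depend on kickers. Recall that the opener minimizes. Every prescribed plan is the best one, by a margin of at least $1$.

Let $i$ be an opener holding outside the gadget. To *attach* a responder type to $i$ with weight $\omega>0$, take a fresh copy of the gadget. Give its responder holdings weight $\omega/p_i$ and its opener holdings weight $7p_i$, and make $i$ compatible with one holding of the chosen type. The new pair has weight $\omega$. All payoffs lie in $[-3,3]$, so the chosen holding still strictly prefers its prescribed plan, whatever $i$ does. Opener types are attached to responder holdings in the same way.

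*Step 3: active holdings.* For each column $i$ of $D$, create an *active* opener holding of weight $p_i$. For each row $j$, create an active responder holding of weight $q_j$. All active holdings have rank 3, and $i,j$ are compatible when $D_{ji}\ne0$.

Call a strategy *conforming* if gadget holdings follow their prescribed plans, active opener holdings never bet-call, and active responder holdings never fold. Parametrize conforming strategies by letting hand $(i,t)$ bet-fold with probability $(1+x_i(1-t))/2$, and hand $(j,h)$ raise with probability $(1+y_j(1-h))/2$. We work with the expected payoff multiplied by the total weight of the compatible pairs.

If two active hands bet-fold and raise with probabilities $u$ and $w$, the payoff is

$$\sigma+u\sigma+2uw(1-\sigma).$$

The last term is $4uw$ when $h<t$ and $0$ when $h>t$. After the substitutions $t\mapsto1-t$ and $h\mapsto1-h$, the active pairs therefore contribute an expression of the form (7) with the correct matrix $D$. It remains to correct the affine terms.

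Consider an active opener hand, and put $\eta:=1-2t$. Its payoff vectors for (check, bet-fold, bet-call) against $R_1,\dots,R_4$ are

$$(1,-1,-1),\qquad(1,2,3),\qquad(\eta,2\eta,2\eta),\qquad(\eta,-1,-1).$$

The differences between bet-fold and check are $-2$, $1$, $\eta$, and $-1-\eta$. Every affine function of $t$ is a nonnegative combination of these four, so attachments can make the coefficient of $x_i$ equal to $a_i$. Next, the first vector plus twice the second is $(3,3,5)$. Let $\Omega$ be the total weight of the pairs containing $i$ so far. Adding this combination with weight $4\Omega+1$ leaves the coefficient of $x_i$ unchanged and makes bet-call strictly worse than bet-fold.

Consider likewise an active responder hand, and put $\xi:=2h-1$. Its payoff vectors for (fold, call, raise) against $O_1,\dots,O_4$ are

$$(-1,-2,-3),\qquad(-1,2\xi,3\xi),\qquad(-1,2\xi,2),\qquad(-1,2,3).$$

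The differences between raise and call are $-1$, $\xi$, $2-2\xi$, and $1$, so attachments can make the coefficient of $y_j$ equal to $b_j$. The first vector plus the last is $(-2,0,0)$. Adding this combination, with a weight chosen as before, makes fold strictly worse than call.

On conforming strategies, the payoff is now $c'+\alpha G$ for computable $c'$ and $\alpha>0$. Against any conforming strategy, every nonconforming plan of every hand is strictly worse than some conforming plan. Hence an equilibrium of the box game gives an equilibrium of the poker game.

Finally, every optimal strategy of the opener is a best response to the responder's strategy in this equilibrium. It is therefore conforming almost everywhere, and so it is optimal in the box game. $\square$

**5.2. Control problems.** Call a function *admissible* if it is an affine function plus a positive combination of absolute values of affine functions. Positive parts may be used as well, since $a^+=(a+|a|)/2$. A *control problem* is

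$$\min\ \langle\mathbf e,\mathbf z(T)\rangle+\int_0^Tg(\tau,\mathbf z(\tau))\,d\tau\qquad\text{s.t.}\quad\mathbf z(0)=\mathbf z^0,\quad\mathbf l\le\mathbf z'(\tau)\le\mathbf u, \tag{8}$$

where $g$ is admissible, $\mathbf l<\mathbf u$, and $\mathbf z$ ranges over Lipschitz paths.

LEMMA 5.3. *From a control problem one can construct in polynomial time a box game with the same value. An optimal step strategy of the minimizer with $N$ intervals yields an optimal path with at most $N$ affine pieces. If there are $\mu$ variables and $\nu$ absolute values, and the coefficients of $\mathbf z$ inside them are integers of at most $\beta$ bits, then $m+n=O(\beta\mu+\nu)$.*

PROOF. Rescale time so that $T=1$. Clear denominators so that the coefficients of $\mathbf z$ inside the absolute values are integers. We first reduce these coefficients to $0$ and $\pm1$.

For each variable $z$, the recursion $\phi_1=z$, $\phi_j=z+\phi_1+\dots+\phi_{j-1}$ produces $\phi_j=2^{j-1}z$. Every integer linear form is a signed sum of such terms. We thus obtain $\kappa=O(\beta\mu+\nu)$ equations $\phi_j=\ell_j(\mathbf z,\phi_1,\dots,\phi_{j-1})$, with coefficients $0$ and $\pm1$, whose solution $\phi^*(\mathbf z)$ includes all the forms that occur inside absolute values.

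Treat $\phi$ as a vector of new variables. Give it initial value $\phi^*(\mathbf z^0)$ and speed limits wide enough for $\phi^*(\mathbf z(\tau))$. Replace each form in $g$ by its variable, and let $\Lambda>0$ be a Lipschitz constant of the resulting function in $\phi$ for the norm $\|\cdot\|_1$. Add the penalty

$$\Lambda\sum_{j=1}^\kappa2^{\kappa-j}\,|\phi_j-\ell_j|.$$

With $\varepsilon:=\phi-\phi^*(\mathbf z)$ we have $|\phi_j-\ell_j|\ge|\varepsilon_j|-\sum_{i<j}|\varepsilon_i|$. So the penalty is at least $\Lambda\|\varepsilon\|_1$. The new integrand is therefore at least the old one, with equality at $\phi=\phi^*(\mathbf z)$. The optimal value is unchanged, and optimal paths project to optimal paths.

Now write each derivative as the midpoint of its range plus $p_ix_i$, with $x_i\in[-1,1]$. Write each term $q_j|\ell|$ of the integrand as $\max\{q_jy_j\ell:y_j\in[-1,1]\}$. Since $\int_0^1\int_0^hx_i(t)\,dt\,dh=\int_0^1(1-t)x_i(t)\,dt$, the result has the form (7), with $D_{ji}\in\{0,\pm q_jp_i\}$. $\square$

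**5.3. Clocks.** A *clock* is a list of functions

$$\zeta_j^*(\tau)=\ell_j\big(\tau,\zeta_1^*(\tau),\dots,\zeta_{j-1}^*(\tau)\big)^+,\qquad j=1,\dots,\kappa,$$

where each $\ell_j$ is affine. An *output* is any affine function of $(\tau,\zeta^*)$. A clock can form absolute values, minima, and the truncation $[a]:=a^+-(a-1)^+$ of earlier outputs.

The next lemma forces a path to follow a clock. It adapts the simulation of circuits by linear programs (Dobkin et al. [3]). Exponentially many breakpoints in parametric linear programs go back to Murty [14].

LEMMA 5.4. *Given a clock and $\Lambda>0$, one can construct in polynomial time an admissible function $\pi$ such that, for all $\tau$ and $\zeta$,*

$$\pi(\tau,\zeta)\ge\pi(\tau,\zeta^*(\tau))+\Lambda\|\zeta-\zeta^*(\tau)\|_1. \tag{9}$$

PROOF. Let $C\ge1$ bound the absolute values of the coefficients of the $\ell_j$. Put $\omega_j:=\Lambda(1+2C)^{\kappa-j}$ and

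$$\pi:=\sum_j\omega_j\pi_j,\qquad\pi_j:=\zeta_j+2(-\zeta_j)^++2\big(\ell_j(\tau,\zeta)-\zeta_j\big)^+ .$$

By considering the cases $\zeta_j\ge\ell_j^+$ and $\zeta_j<\ell_j^+$, we see that $\pi_j\ge\ell_j^++|\zeta_j-\ell_j^+|$, with equality when $\zeta_j=\ell_j^+$. In particular $\pi(\tau,\zeta^*)=\sum_j\omega_j\zeta_j^*$.

Let $\varepsilon:=\zeta-\zeta^*$. Then $|\ell_j(\tau,\zeta)^+-\zeta_j^*|\le C\sum_{i<j}|\varepsilon_i|$, and so

$$\pi_j\ge\zeta_j^*+|\varepsilon_j|-2C\sum_{i<j}|\varepsilon_i| .$$

Multiply by $\omega_j$ and sum. Since $\omega_i-2C\sum_{j>i}\omega_j=\Lambda$, this gives (9). $\square$

Each $\zeta_j^*$ has Lipschitz constant at most $(1+C)^j$. The *clock problem* is to minimize $\int_0^T\pi$ over paths that start at $\zeta^*(0)$, with speed limits $\pm(1+C)^\kappa$ or wider. By (9), its only optimal path is $\zeta^*$.

PROOF OF THEOREM 4.1(iii). We use repeated folding, as in Telgarsky [17]. On $[0,2^n]$ define

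$$\delta_n:=\tau,\qquad\delta_j:=|\delta_{j+1}-2^j|\quad(j=n-1,\dots,0). \tag{10}$$

Because $|a|=2a^+-a$, these are outputs of a clock with $n$ functions, in which the coefficients of $\zeta$ are $\pm2$. The function $\delta_0$ has slopes $\pm1$ and values in $[0,1]$, so it is not affine on any interval longer than $1$. Hence the unique optimal path of the clock problem has at least $2^n$ affine pieces. Lemmas 5.3 and 5.2 give the required instance, with $O(n)$ holdings. $\square$

A clock can also evaluate a circuit on the digits of the current time.

LEMMA 5.5. *Given a Boolean circuit $\chi$ on $n$-bit integers, one can construct in polynomial time a clock with an output $\theta:[0,2^n]\to[0,1]$ such that*

(i) *$\theta(\tau)=0$ if $\operatorname{dist}(\tau,\mathbb Z)\le1/5$ or $\chi(\lfloor\tau\rfloor)=0$;*

(ii) *$\theta(\tau)=1$ if $\operatorname{dist}(\tau,\mathbb Z)\ge2/5$ and $\chi(\lfloor\tau\rfloor)=1$.*

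PROOF. The folds (10) preserve the distance to $\mathbb Z$. Thus $\operatorname{dist}(\tau,\mathbb Z)=\min\{\delta_0,1-\delta_0\}$ is an output. Put $\rho_n:=\tau$ and, for $j=n-1,\dots,0$,

$$b_j:=[5(\rho_{j+1}-2^j)],\qquad\rho_j:=\rho_{j+1}-2^jb_j .$$

If $\operatorname{dist}(\tau,\mathbb Z)\ge1/5$, then by induction the $b_j$ are the binary digits of $\lfloor\tau\rfloor$. Evaluate $\chi$ on them, using $\min$ for conjunction and $1-b$ for negation. The result $\hat\chi$ lies in $[0,1]$ for every $\tau$. Take $\theta:=\min\{\hat\chi,\,[5\operatorname{dist}(\tau,\mathbb Z)-1]\}$. $\square$

**5.4. Value iteration.** The integrand of (8) sees only the present state, so we need a way to carry numbers from one tick to the next. A variable that cannot decrease remembers a lower bound. This is enough, because (6) is monotone in $v_{i-1}$.

PROOF OF PROPOSITION 4.3. We show that the value of one guarded MDP is, up to a known constant, the difference of the values of two control problems. The claim about $\mathrm{val}$ then follows from Lemma 5.3, the closure of box games under sums and differences, and Lemma 5.2.

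Add $2H\max|r|$ to every reward. This changes the value by a known constant. Afterward the rewards are nonnegative and $0=v_0\le v_1\le\dots\le v_H$. Put $M:=1+(H+1)\max r$.

Let $T:=H$, and call $[i-1,i]$ *stage $i$*. We use two banks of variables $z_s^0,z_s^1$, indexed by states. They start at $0$ and have speeds in $[0,5M]$. For each parity $b\in\{0,1\}$, state $s$, and action $a$, apply Lemma 5.5 to the condition that the stage $i=\lfloor\tau\rfloor+1$ has parity $b$ and that $a$ is available at $(s,i)$. Concatenate these clocks, and let $\theta_{bsa}(\tau,\zeta)$ be the affine functions that give their outputs. Define

$$g:=5\sum_{b,s,a}\Big(r(s,a)+\sum_{s'}P(s'\mid s,a)\,z_{s'}^{1-b}-z_s^b-M(1-\theta_{bsa})\Big)^+. \tag{11}$$

Let $\Lambda>0$ be a Lipschitz constant of $g$ in $\zeta$ for the norm $\|\cdot\|_1$, and take $\pi$ from Lemma 5.4. The first control problem has variables $(\zeta,\mathbf z)$, integrand $\pi+g$, and terminal cost $z_{s_0}^{H\bmod2}(H)$. The second is the clock problem. By (9), it is optimal to take $\zeta=\zeta^*$ in both. Their values therefore differ by

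$$\min_{\mathbf z}\Big\{z_{s_0}^{H\bmod2}(H)+\int_0^Hg(\tau,\zeta^*(\tau),\mathbf z(\tau))\,d\tau\Big\}. \tag{12}$$

We claim that (12) equals $v_H(s_0)$.

For the upper bound, put $v_{-1}:=0$. During the first fifth of stage $i$, move bank $i\bmod2$ linearly from $v_{i-2}$ to $v_i$. Make no other moves. A term of (11) with $\theta_{bsa}=0$ vanishes by the choice of $M$. If $\theta_{bsa}>0$ in stage $i$, then $a$ is available, $\mathbf z^b=v_i$, and $\mathbf z^{1-b}=v_{i-1}$, so the term vanishes by (6). This path costs $v_H(s_0)$.

For the lower bound, take any feasible path. Let $\hat v_i:=\mathbf z^{i\bmod2}(i)$, so that $\hat v_0=0$, and let

$$\varepsilon_i:=\max_{s,\ a\text{ available at }(s,i)}\Big(r(s,a)+\sum_{s'}P(s'\mid s,a)\,\hat v_{i-1}(s')-\hat v_i(s)\Big)^+ .$$

Let $b=i\bmod2$. Both banks are nondecreasing, so $\mathbf z^{1-b}\ge\hat v_{i-1}$ and $\mathbf z^b\le\hat v_i$ throughout stage $i$. On the middle fifth of the stage, $\theta_{bsa}=1$ for every available action. Hence stage $i$ contributes at least $\varepsilon_i$ to the integral in (12). On the other hand, induction on (6) gives $\hat v_i(s)\ge v_i(s)-\varepsilon_1-\dots-\varepsilon_i$ for every $s$. The total cost is thus at least $v_H(s_0)$, which proves the claim.

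It remains to treat $k=5H$ kickers. The constructions of §5.1 apply unchanged to strategies that are constant on $k$ equal cells. Under Lemma 5.3, such strategies correspond to paths that are affine on each cell, with the integral in (8) replaced by the midpoint rule. Our penalty inequalities hold pointwise, and each fifth of a stage is a cell. So the argument above still applies, provided that $\zeta$ can equal $\zeta^*$ at every midpoint.

To arrange this, define $\zeta$ cell by cell through $\zeta(\text{right end}):=2\zeta^*(\text{midpoint})-\zeta(\text{left end})$. The resulting values are bounded by $(2k+1)\max_\tau\|\zeta^*(\tau)\|_\infty$. Speed limits of polynomial length accommodate this path, and we use those limits in both versions. The midpoint sums of $\pi$ cancel in the difference, just as the integrals did. Therefore $\mathrm{val}_{5H}=\mathrm{val}$. $\square$

The proof has a consequence outside game theory. A *separated continuous linear program*, in the form studied by Weiss [20], maximizes $\int_0^T\big(\langle\mathbf c(\tau),\mathbf u(\tau)\rangle+\langle\mathbf d,\mathbf w(\tau)\rangle\big)\,d\tau$ over $\mathbf u,\mathbf w\ge0$ subject to

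$$\int_0^\tau A_1\mathbf u+A_2\mathbf w(\tau)\le\mathbf a(\tau),\qquad A_3\mathbf u(\tau)\le\mathbf b,$$

where $\mathbf a$ and $\mathbf c$ are affine in $\tau$ and all other data are constant.

COROLLARY 5.6. *Given two separated continuous linear programs and a rational number $c$, it is EXPTIME-hard to decide whether the first optimal value exceeds the second by more than $c$.*

PROOF. Up to sign and an additive constant, (8) is such a program: use $\mathbf z'-\mathbf l$ as the control, and bound each absolute value by a coordinate of $\mathbf w$. In the proof of Theorem 4.1(i), the number $v-v'$ is a known constant plus a signed sum of the values of four control problems on $[0,H]$. Combine the two positive terms into one program and the two negative terms into another. $\square$

**6. Conclusions and future research.** We asked whether the factored form (1) allows a poker game to be solved in time polynomial in the number of blocking patterns. For a continuum of kickers, it does when the betting consists of a single bet. With one raise, a finite lossless abstraction still exists, but it can require exponentially many intervals. The exact problem is then EXPTIME-complete, and high-precision approximation is PSPACE-complete.

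These bounds concern high accuracy. By (5), an additive error $\epsilon$ needs only $O(C/\epsilon)$ kickers, and the smoothing method of Hoda et al. [11] applies to the resulting game. Theorem 4.1(ii) shows that, unless P = PSPACE, no polynomial-time method can replace the dependence on $1/\epsilon$ by a dependence on $\log(1/\epsilon)$.

Our hard instances use holdings with many cards and weights whose ratios are exponentially large. They do not establish hardness for Texas Hold'em, where a holding has two cards. It would be interesting to settle the two-card case for decks of growing size.

Theorem 3.2 also uses the fact that the distribution of the kicker does not depend on the holding. If each holding has its own polynomial kicker density, we do not know whether finitely many intervals suffice, or even whether comparing the value with a given number is decidable.
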